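# One-Way Functions and Sampling from Conditional Distributions of Ranked Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the resampling of $N$ rankings of $n$ items given their item-by-position counts, when the rankings are drawn from the exponential family for which the counts are sufficient. With specially constructed parameters and polynomial $N$, this conditional distribution simulates a random preimage under any map given by Boolean formulas. Hence, if one-way functions of logarithmic depth exist, there are efficiently computable parameters at which every polynomial-time resampling algorithm fails on almost all samples. Conversely, such failure implies that one-way functions exist. With no unproved assumption, we show that walks with moves of degree at most $n/\log^3 n$ need more than $\exp(n/\log^2 n)$ steps on typical samples of size $n^{1+\alpha}$, $0<\alpha<1$, from a concentrated Mallows model with Hamming distance.

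## 1. Introduction.

Suppose three judges rank three wines, and we are told only that each wine was placed once in each position. The rankings were then either $\{123,231,312\}$ or $\{132,213,321\}$. Under any model containing only wine-by-position effects, the two possibilities are equally likely. An exact test of such a model compares the observed data with other data sets drawn in this way.

In general, let $T(\pi)$ be the permutation matrix of $\pi\in S_n$. For a positive $n\times n$ matrix $\theta$, the *first order model* is

$$P_\theta(\pi)=\frac{1}{\operatorname{per}\theta}\prod_{i=1}^n\theta_{i\pi(i)}.\tag{1.1}$$

For a sample $X$ of $N$ rankings, the summary $t(X)=\sum_r T(\pi_r)$ is sufficient. Given $t$, the ordered sample is uniform over all lists with that summary. The induced law on unordered data sets is the hypergeometric distribution $H_t$.

Diaconis and Sturmfels (1998) showed how to sample from such laws by random walks whose moves generate a toric ideal. They left the running times open. Ranked data look like a favorable case. They proved that moves of degree at most $n$ connect every fiber, and Yamaguchi, Ogawa and Takemura (2014) lowered this to three. A point of any fiber can be found by bipartite matching, and $P_\theta$ itself can be sampled in polynomial time.

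A statistician would settle for much less than rapid mixing on every fiber. To calibrate a test under the null hypothesis, only the fibers that the model produces matter, and the observed data supply a typical starting point. We therefore ask the following.

*Is there any polynomial-time algorithm which, given $\theta$ and a sample $X$ from $P_\theta$, usually returns something close to a fresh draw from $H_{t(X)}$?*

Our main result is a universality theorem for typical samples (Theorem 4.4). Let $F$ be any map given by Boolean formulas. We construct $\theta$ and $N$ so that a sample contains a hidden uniform string $x$, and the summary $t$ reveals $F(x)$ and essentially nothing else about $x$. Resampling the data then amounts to drawing a random preimage of $F(x)$. This has three consequences.

1. If there is a one-way function of logarithmic depth, there is an efficiently computable sequence of parameters on which every polynomial-time algorithm has total variation error tending to 1. For models that can be simulated in logarithmic depth, the assumption is also necessary (Theorem 5.1).
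2. A polynomial-time algorithm with error bounded away from 1 for all parameters would factor integers (Theorem 5.2).
3. A polynomial-time algorithm that, for all parameters, finds the exact $p$-value of a single second order count to within $0.1$ on 95% of samples would decide quadratic residuosity and graph isomorphism (Theorem 5.3).

The parameters in these results are built for the purpose and depend on $N$. For random walks there is an obstruction in a standard model, and it needs no unproved assumption. Theorem 6.1 treats the Mallows model with Hamming distance, concentrated so that a ranking displaces $O(1)$ items on average, with $N=n^{1+\alpha}$ and $0<\alpha<1$. Every walk of degree at most $n/\log^3n$, started at typical data, is far from $H_t$ after $\exp(n/\log^2n)$ steps.

Section 2 collects definitions and reviews earlier work. Section 3 replaces formulas by parities along the path of a Markov chain. Section 4 places that path inside a ranking and proves the main theorem. Section 5 draws the consequences. Section 6 depends only on Section 2A.

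## 2. Stochastic and Computational Background.

**A. Resamplers.** All distances between laws are total variation distances. A *resampler* $\mathcal A$ is a randomized algorithm which receives a rational matrix $\theta$ and a data set, written as a list of $N$ permutations, and returns a data set. Its *error* at $(\theta,N)$ is

$$\operatorname{err}(\mathcal A)=E\,\big\|\mathcal L(\mathcal A(\theta,X)\mid X)-H_{t(X)}\big\|,\tag{2.1}$$

where $X$ is a sample of size $N$ from $P_\theta$. A *twin* $X'$ of $X$ is a fresh draw from $H_{t(X)}$. The error is the distance between the laws of $(X,\mathcal A(\theta,X))$ and $(X,X')$.

**B. Channels.** A *channel* assigns a law $\mu_x$ to each $x$ in a finite set. It *reveals $F$ within $\epsilon$* if

(i) some map $\Psi$ into the image of $F$ satisfies $\mu_x\{\Psi=F(x)\}\ge1-\epsilon$ for all $x$, and

(ii) $\|\mu_x-\mu_{x'}\|\le\epsilon$ whenever $F(x)=F(x')$.

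LEMMA 2.1. Let $x\mapsto\omega\mapsto y$ be two channels in series. Suppose $x\mapsto\Phi(\omega)$ reveals $F$ within $\epsilon$, and $\omega\mapsto y$ reveals $\Phi$ within $\epsilon'$. Then $x\mapsto y$ reveals $F$ within $\epsilon+\epsilon'$.

PROOF: For (i), compose the decoders. For (ii), couple $\omega,\omega'$ so that $\Phi(\omega)=\Phi(\omega')$ with probability at least $1-\epsilon$. On that event couple the outputs. □

Write $U_w$ for the uniform law on $F^{-1}(w)$.

LEMMA 2.2. Let $x$ be uniform and let $y$ be its output under a channel revealing $F$ within $\epsilon$. If the law of $(\tilde x,\tilde y)$ is within $\epsilon'$ of that of $(x,y)$, then

$$E\,\|\mathcal L(\tilde x\mid\tilde y)-U_{F(\tilde x)}\|\le3(\epsilon+\epsilon').$$

PROOF: Draw $x'$ from $U_{F(x)}$ and $x''$ from $U_{\Psi(y)}$. By (ii), the law of $(x',y)$ is within $\epsilon$ of that of $(x,y)$. By (i), it is within $\epsilon$ of that of $(x'',y)$. Passing to $(\tilde x,\tilde y)$ moves each of these two laws by at most $\epsilon'$. Hence $E\|\mathcal L(\tilde x\mid\tilde y)-U_{\Psi(\tilde y)}\|\le2\epsilon+2\epsilon'$. Finally, $\Psi(\tilde y)\ne F(\tilde x)$ has probability at most $\epsilon+\epsilon'$. □

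**C. Formulas and one-way functions.** A *formula map* on $\{0,1\}^m$ is a list of Boolean formulas, one for each output bit. Its size is $m$ plus their total length. A sequence of maps $F_k$ is in $\mathrm{NC}^1$ if formulas for $F_k$ can be written down in time polynomial in $k$. Equivalently, circuits of logarithmic depth can be. Comparison, counting, multiplication and division of integers are in this class (Beame, Cook and Hoover 1986).

A polynomial-time sequence $F_k$ is *one-way* if every randomized polynomial-time algorithm finds a preimage of $F_k(x)$, for uniform $x$, with probability $k^{-\omega(1)}$. The usual assumptions on factoring, discrete logarithms or lattices each give a one-way function in $\mathrm{NC}^1$ (Applebaum, Ishai and Kushilevitz 2006). We use four published results.

(F1) (Barrington 1989.) From a formula $f$ one can compute in polynomial time indices $i_1,\dots,i_\ell$ and elements $g_a^0,g_a^1\in S_5$ such that $\prod_{a=1}^\ell g_a^{x_{i_a}}$ is the identity if $f(x)=0$ and a fixed 5-cycle if $f(x)=1$. The superscripts are labels.

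(F2) (Mao, Mazor and Zhang 2023.) A one-way function in $\mathrm{NC}^1$ yields a universal one-way hash family in $\mathrm{NC}^1$. In particular there are $\mathrm{NC}^1$ maps $h_k(\kappa,z)$, with output shorter than $z$, having the following property. Given uniform $\kappa$ and $z$, every randomized polynomial-time algorithm finds $z'\ne z$ with $h_k(\kappa,z')=h_k(\kappa,z)$ with probability $k^{-\omega(1)}$.

(F3) (Impagliazzo and Luby 1989.) Let $g_k$ be computable in polynomial time and let $\rho$ be a uniform input. Suppose that for every randomized polynomial-time $I$, the laws of $(\rho,g_k(\rho))$ and $(I(1^k,g_k(\rho)),g_k(\rho))$ are at distance at least $1/4$ for all large $k$. Then one-way functions exist. The construction appends a truncated random affine hash of $\rho$ and takes independent copies, so it stays in $\mathrm{NC}^1$ when $g_k$ is in $\mathrm{NC}^1$.

(F4) (Jerrum, Sinclair and Vigoda 2004.) The law $P_\theta$ can be sampled to within $\epsilon$ in time polynomial in the length of $\theta$ and $1/\epsilon$.

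**D. Earlier work.** Diaconis and Eriksson (2006) computed Markov bases for ranked data and conjectured the degree three bound. Hong and Miklós (2021) gave a chain of small diameter for the closely related problem of edge coloring a bipartite graph, without a mixing bound. Vepakomma (2026) uses decompositions of doubly stochastic matrices for private summation, and notes that mixing on typical matrices is open.

For three-way tables, Irving and Jerrum (1994) proved that deciding whether a fiber is nonempty is NP-complete. De Loera and Onn (2006) showed that every bounded integer program occurs as a fiber. Their theorem is the nearest relative of ours in algebraic statistics. These reductions produce particular values of $t$, which a sample from the model may almost never take.

Montanari (2015) showed that reducing data to sufficient statistics can make estimation intractable, in models whose normalizing constants are hard to approximate. In logistic regression the statistic is a vector subset sum, so the average-case problems of Ajtai (1996) can be written into the covariates. In (1.1) the normalizing constant can be approximated, and the statistic is fixed once $n$ is given.

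Section 3 adapts ideas from secure computation. Its first step is due to Kilian (1988). Its third step comes from the additive randomized encodings of Halevi, Ishai, Kushilevitz and Rabin (2023). Bitansky, Erabelli, Garg and Ishai (2025) proved that every function has such an encoding with statistical security. Our second step follows their idea of repairing a leaky encoding by secret sharing. We need an encoding generated with bounded memory, so we give a full proof. The main new construction is that of Section 4.

## 3. From Formulas to Markov Chains.

A *path model* is a directed graph $D$ whose vertices are arranged in layers, with each arc going from one layer to the next. The first layer is a single source, the last is a single sink, and every vertex lies on a path between them. Arcs $e$ carry transition probabilities $p_e$ and labels $\phi(e)\in\mathbb F_2^M$. The probabilities define a random path $\omega$ from source to sink. Put $\phi(\omega)=\sum_{e\in\omega}\phi(e)$.

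PROPOSITION 3.1. Let $F$ be a formula map on $\{0,1\}^m$ and let $\epsilon>0$. In time polynomial in the size of $F$ and $\log(1/\epsilon)$, one can construct a path model and a map $\xi$ from paths to $\{0,1\}^m$ such that:

(a) The layers have size bounded by an absolute constant, and all $p_e\ge1/120$.

(b) The string $\xi(\omega)$ is uniform. It can be computed from $\omega$, and $\omega$ can be sampled given $\xi(\omega)$, in polynomial time. The source has two outgoing arcs, which determine the first bit of $\xi$.

(c) The channel $x\mapsto\mathcal L(\phi(\omega)\mid\xi(\omega)=x)$ reveals $F$ within $\epsilon$.

PROOF: We build the channel in three steps and then generate it by a chain. Sums of bits are taken modulo 2.

*Step 1: selected bits.* Apply (F1) to each output bit of $F$. For each of the resulting programs, choose independent uniform $R_1,\dots,R_{\ell-1}\in S_5$, and put $R_0=R_\ell=1$. The sequence

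$$\big(R_{a-1}^{-1}\,g_a^{x_{i_a}}R_a\big)_{1\le a\le\ell}$$

is uniform among sequences with the same product. Together these sequences reveal $F$ within 0.

Write each group element with seven bits. Each bit then has the form $c^b$, where $b$ is a coordinate of $x$, and the two candidates $c^0,c^1$ depend only on $R_{a-1},R_a$. Let $Q$ be the total number of these selected bits.

*Step 2: products.* Fix $r\ge2$ and treat each selected bit independently. Choose $b_1,\dots,b_r$ uniformly with sum $b$. Independently choose $a_1,\dots,a_r$ uniformly with sum $c^0$. Put $a_j^0=a_j$ and $a_j^1=a_j+c^0+c^1$. Form the $2r$ products

$$w_{j\beta}=\mathbf 1\{b_j=\beta\}\cdot a_j^\beta,\qquad1\le j\le r,\quad\beta\in\{0,1\}.\tag{3.1}$$

Let $z_j=a_j+b_j(c^0+c^1)$, so that $w_{j\beta}=\mathbf 1\{b_j=\beta\}z_j$. Given the $b_j$, the vector $z$ is uniform with sum $c^b$. Thus, for fixed $(b,c^0,c^1)$, it is independent of the $b_j$.

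The products have sum $c^b$. They are determined by $z$ and those $b_j$ for which $z_j=1$. Unless $z=(1,\dots,1)$, which has probability at most $2^{1-r}$, these $b_j$ are independent fair bits whatever $b$ is. So the products reveal the vector of selected bits within $Q2^{1-r}$.

*Step 3: sums.* For each product (3.1), generate independent strings $u,v\in\mathbb F_2^r$. Let $u$ be zero if the first factor is 1 and uniform otherwise. Define $v$ in the same way from the second factor. Then $u+v$ is zero if the product is 1 and uniform if it is 0. The sums $u+v$ therefore reveal the products within $2rQ2^{-r}$.

By Lemma 2.1 the sums reveal $F$ within $2(r+1)Q2^{-r}$. Choose $r=O(\log(Q/\epsilon))$ to make this at most $\epsilon$.

*Step 4: the chain.* The strings $u$ depend only on $x$ and the $b_j$. The strings $v$ depend only on the $R_a$ and the $a_j$. We generate them in two passes.

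In the first pass, for $i=1,\dots,m$, toss $x_i$ and run through the selected bits which use this coordinate. For each, generate $b_1,\dots,b_r$ in turn, keeping their running sum so that the last can be set correctly. After each $b_j$, emit its two strings $u$ one bit at a time. When coordinate $i$ is finished, forget $x_i$.

In the second pass, run through the programs in order, remembering only the current pair $R_{a-1},R_a$. For each of its seven selected bits, generate the $a_j$ and emit the strings $v$ in the same way. At the end erase the memory.

The memory holds at most two elements of $S_5$ and four bits, including the bit just emitted. Each step is deterministic, a coin toss, or a uniform choice from $S_5$. Let the vertices of $D$ be the reachable pairs (time, memory). Label an arc which emits a 1 by the unit vector of the corresponding coordinate of the sums $u+v$. Label all other arcs 0. Then $\phi(\omega)$ is the list of sums. Let $\xi(\omega)$ record the tosses $x_i$. To sample $\omega$ given $x$, prescribe these tosses. □

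## 4. Universality of Ranked Data.

When $\theta_{ii}=1$, the weight $\prod_i\theta_{i\pi(i)}$ of a permutation is a product over the arcs of its nontrivial cycles. The off-diagonal entries of $t$ count these arcs and determine the diagonal. In this section $t$ means its off-diagonal part, and paths and cycles are identified with their vectors of arc counts.

If a cycle $C$ occurs a large Poisson number of times, then $t$ and $t+C$ have nearly the same law. So the summary shows a rare cycle only modulo the lattice spanned by the common ones. We arrange that the rare cycle follows $\omega$, and that its class modulo this lattice records exactly $\phi(\omega)$.

**A. The parameter.** Let $D$ come from Proposition 3.1. Let $\bar D$ be an undirected copy of $D$, with a vertex $\bar v$ for each $v$. It is connected and bipartite. Let $Z$ be its group of integer cycles, with edges oriented as in $D$. The labels define a homomorphism $\phi:Z\to\mathbb F_2^M$.

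Choose a spanning tree, with fundamental cycles $z_1,\dots,z_d$. The *relators* are $2z_1,\dots,2z_d$, together with sums of distinct $z_i$ whose classes form a basis for the kernel of $\phi$ on $Z/2Z$. By joining fundamental cycles through the tree, trace each relator by a closed walk $v_0,v_1,\dots,v_\ell=v_0$ in $\bar D$ of polynomial length $\ell\ge4$.

For each relator, add new vertices $h,h_1,\dots,h_\ell$. Join $h_i$ to $v_{i-1}$, $v_i$, $h_{i+1}$ and $h$, with indices modulo $\ell$. This glues a triangulated disc along the walk. Call the resulting graph $K$.

A *block* consists of the vertices of $D$ and of $K$. The items to be ranked are the vertices of $J$ disjoint blocks, and $n$ is their number. Fix an integer $L\ge2n$. Put $N=L^7$ and $\theta_{ii}=1$, and define the other entries by Table 1.

Table 1

| Arc $i\to j$ | $\theta_{ij}$ | Cost |
|---|---|---|
| an arc $e$ of $D$ | $p_e$ | 0 |
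| either direction of an edge of $K$, or of a *rung* $v\bar v$ | $L^{-2}$ | 2 |
| the *return arc*, from the sink to the source of a block | $L^{-7}$ | 7 |
| any other pair | $L^{-8}$ | 8 |

The cost of a permutation is the sum of the costs of its arcs. A *main cycle* is a path from source to sink in $D$ followed by the return arc. A *mask* is one of the following cycles:

- a 2-cycle on an edge of $K$ or on a rung;
- a directed triangle of $K$;
- a square $u\to v\to\bar v\to\bar u\to u$, where $u\to v$ is an arc of $D$.

**B. Typical samples.**

LEMMA 4.1. The permutations of cost at most 7 are the identity, the single masks and the single main cycles. For every $c\ge0$, the permutations of cost at least $c$ have total weight at most $e(n/L)^c$.

PROOF: Consider a cycle of cost at most 7. If it uses a return arc, its other arcs lie in $D$ and it is a main cycle. Otherwise it has at most three arcs of cost 2 and no other arcs of positive cost. If it lies in $K$, it is a 2-cycle or a triangle.

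It cannot lie in $D$, which is acyclic. So in the remaining case it uses exactly two rung arcs. It then consists of a path from $u$ to $v$ in $D$, two rung arcs, and a path of length at most one from $\bar v$ to $\bar u$ in $K$. If $u=v$, it is a rung 2-cycle. If not, $\bar u\bar v$ is an edge of $\bar D$, so $u,v$ lie in adjacent layers and the cycle is a square.

Every cycle therefore costs at least 4, and a permutation with two nontrivial cycles costs at least 8. This proves the first claim.

For the second, fix the set $S$ of arcs of positive cost in a permutation. Every nontrivial cycle meets $S$. The remaining arcs form paths in $D$, possibly empty, each starting at the head of an arc of $S$ and stopping when it first reaches the tail of one. From a given start, the probabilities of these stopped paths sum to at most 1. Hence, with $L$ replaced by $n$, the total weight of all permutations is at most $(1+n^{-2})^{n^2}\le e$. Restoring $L$ multiplies the weight of a permutation of cost $c'$ by $(n/L)^{c'}$. □

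In particular $1\le\operatorname{per}\theta\le1+e(n/L)^4\le2$. Define the *Poisson sample* $\tilde X$ to contain each mask and each main cycle an independent Poisson number of times, with mean $N/\operatorname{per}\theta$ times its weight.

LEMMA 4.2. The multiset of non-identity rankings in $X$ is within $11n^8/L$ of $\tilde X$ in law. In $\tilde X$, every mask has mean count at least $L/240$. Each block has a Poisson number of main cycles, with mean $1/\operatorname{per}\theta$, and their paths are independent draws from the path model.

PROOF: A ranking differs from the identity with probability $q\le e(n/L)^4$. Replacing the binomial number of such rankings by a Poisson number changes the law by at most $Nq^2\le e^2n^8/L$. Discarding the rankings of cost at least 8 changes it by at most $Ne(n/L)^8=en^8/L$. What remains is $\tilde X$. The other claims follow from Table 1 and $p_e\ge1/120$. □

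**C. What the summary reveals.** Consider a block of $\tilde X$ with exactly one main cycle, whose path is $\omega$. Its summary is

$$t=\omega+(\text{return arc})+\sum_{\text{masks }C}Y_C\,C,\tag{4.1}$$

where the $Y_C$ are independent Poisson variables.

LEMMA 4.3. The channel $\omega\mapsto t$ in (4.1) reveals $\phi$ within $350\,n^5/\sqrt L$.

PROOF: For (i), we extend $\phi$ so that it sums to zero on every mask. Give rungs and the return arc the label 0. Give both directions of an edge of $\bar D$ the label of the corresponding arc of $D$. For the disc on the walk $v_0,\dots,v_\ell$, let $s_i$ be the sum of the first $i$ labels along the walk. Then $s_\ell=s_0=0$, since relators lie in the kernel of $\phi$. In both directions put

$$\phi(h_iv_{i-1})=s_{i-1},\qquad\phi(h_iv_i)=s_i,\qquad\phi(h_ih_{i+1})=\phi(h_ih)=0.$$

The sum vanishes on 2-cycles and squares because the field has characteristic 2. There are no triangles in $\bar D$. A triangle with one new vertex is $h_iv_{i-1}v_i$, and its sum is zero by the definition of $s_i$. A triangle with two new vertices is $h_ih_{i+1}v$, where $v=v_i$ or $v=v_{i-1}=v_{i+1}$. Its sum is $s_i+s_i$ in the first case. In the second it is $s_{i-1}+s_{i+1}$, which vanishes because the walk retraces an edge. A triangle with three new vertices has all labels zero. Hence

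$$\sum_{\text{arcs }a}t_a\,\phi(a)=\phi(\omega).$$

For (ii), suppose $\phi(\omega)=\phi(\omega')$. We claim that

$$\omega-\omega'=\sum_Cc_C\,C,\qquad c_C\in\mathbb Z,\qquad\sum_C|c_C|\le22n^5.\tag{4.2}$$

Add the squares along $\omega$. The result is $\omega$, the reverse of its copy $\bar\omega$, the rung 2-cycles at its interior vertices, and one rung arc at each end. The two end arcs are the same for $\omega'$. Modulo 2-cycles, reversing an arc of $K$ changes its sign. So $\omega-\omega'$ differs from $z=\bar\omega-\bar\omega'$ by a signed sum of at most $6n$ masks.

Now $z\in Z$ and $\phi(z)=0$. The coordinates of $z$ in the basis $z_i$ are its values on the non-tree edges, so they lie in $\{0,\pm1\}$. Subtracting at most $d$ relators makes all coordinates even and at most $d+1$ in absolute value. The rest is removed using the relators $2z_i$. Thus $z$ is a signed sum of at most $2d^2\le2n^4$ relators.

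A relator differs from the arc vector of its walk by at most $\ell\le n$ 2-cycles. That arc vector is the sum of the $3\ell$ directed triangles

$$(v_{i-1},v_i,h_i),\qquad(v_i,h_{i+1},h_i),\qquad(h_i,h_{i+1},h),$$

minus the 2-cycles on the $4\ell$ new edges. So a relator is a signed sum of at most $8n$ masks. This proves (4.2).

By unimodality, the distance between a Poisson($\lambda$) law and its shift by 1 equals its largest atom, which is at most $\lambda^{-1/2}$. By (4.2), replacing $\omega'$ by $\omega$ in (4.1) has the same effect as shifting each $Y_C$ by $c_C$. The two laws are therefore within $22n^5\sqrt{240/L}$. □

**D. The main theorem.**

THEOREM 4.4. Let $F$ be a formula map on $\{0,1\}^m$ and let $\epsilon>0$. In time polynomial in the size of $F$ and $1/\epsilon$, one can construct polynomially bounded $n$ and $N$, a matrix $\theta$ with entries in $[N^{-8/7},1]$, and a polynomial-time map $\xi$ from data sets to $\{0,1\}^m$. For a sample $X$ of size $N$ from $P_\theta$, they satisfy:

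(a) $E\,\big\|\mathcal L(\xi(X)\mid t(X))-U_{F(\xi(X))}\big\|\le\epsilon$.

(b) There is a randomized polynomial-time encoder $\mathcal E$ such that, for uniform $x$, the law of $(x,\mathcal E(x))$ is within $\epsilon$ of that of $(\xi(X),X)$.

(c) A formula map, constructed in polynomial time, turns uniform bits into a data set whose law is within $\epsilon$ of that of $X$.

PROOF: It suffices to obtain errors $O(\epsilon)$ with absolute constants, for small $\epsilon$. Use the construction above with $L=\lceil(350n^5/\epsilon)^2\rceil$. The errors in Lemmas 4.2 and 4.3 are then at most $\epsilon$.

Call a block *good* if the entry of $t$ at its return arc is 1. Let $G$ be the event that some block is good. Note that $G$ is determined by $t$. On $G$, take the ranking which uses the return arc of the first good block. If it is a main cycle with path $\omega$, put $\xi(X)=\xi(\omega)$. In all other cases put $\xi(X)=0$.

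We first prove (a) conditionally on $G$, for any $J\ge1$. In the Poisson sample the blocks are independent. Each is good with probability $\lambda e^{-\lambda}\ge0.3$, where $\lambda=1/\operatorname{per}\theta\in[1/2,1]$. Given $G$, the distinguished path $\omega$ has the law of the path model. It is independent of the numbers of main cycles, of all mask counts, and of the paths in other blocks.

By Lemma 4.3, the channel from $\omega$ to the whole summary reveals $\phi$ within $\epsilon$. By Proposition 3.1 and Lemma 2.1, $\xi(\omega)$ is uniform and the channel from $\xi(\omega)$ to the summary reveals $F$ within $2\epsilon$. By Lemma 4.2, the true and Poisson samples are within $O(\epsilon)$ even after conditioning on $G$. Lemma 2.2 now gives (a) given $G$.

Take $J=\lceil3\log(1/\epsilon)\rceil$. Then $G$ fails with probability at most $0.7^J+\epsilon\le2\epsilon$, and (a) follows.

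Let $P'$ be $P_\theta$ conditioned on cost at most 7. By Lemma 4.1, a sample of size $N$ from $P'$ is within $\epsilon$ of $X$. To draw from $P'$, first choose a type: the identity, a specified mask, or a main cycle in a specified block. The weights of the types are known, the last being $L^{-7}$. For a main cycle, then draw the path.

The type is found by comparing a random number with precomputed thresholds. The path is found by composing random maps between layers of bounded size, which a balanced tree does in logarithmic depth. Rounding the probabilities to polynomially many bits adds a negligible error. This proves (c).

For (b), draw a sample from $P'$. If $G$ holds, redraw the distinguished path from its law given $\xi(\omega)=x$. For uniform $x$ this leaves the law of the sample unchanged, and on $G$ the hidden string is $x$. □

REMARK: Any larger integer $L$ works as well, with running times polynomial in $L$. So the sample size may be taken larger than any prescribed power of $n$.

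## 5. Consequences for Exact Inference.

**A. Resampling.** Let $\mathcal A$ be a resampler, applied to the model of Theorem 4.4. Let $x$ be uniform, let $x'$ be drawn from $U_{F(x)}$, and put $x^*=\xi(\mathcal A(\theta,\mathcal E(x)))$. Then

$$\|\mathcal L(x,x^*)-\mathcal L(x,x')\|\le\operatorname{err}(\mathcal A)+3\epsilon.\tag{5.1}$$

To see this, use (b) to replace $(x,\mathcal E(x))$ by $(\xi(X),X)$. Use (2.1) to replace the output of $\mathcal A$ by a twin $X'$. Use (a) to replace $\xi(X')$ by a draw from $U_{F(\xi(X))}$. Finally use (b) to replace $\xi(X)$ by $x$.

A *model sequence* is a sequence $(\theta_k,N_k)$ computable in time polynomial in $k$, with $N_k$ polynomially bounded. Call it *hard* if every resampler, given $k$ and running in time polynomial in $k$, has error tending to 1. Call it *shallow* if some $\mathrm{NC}^1$ sequence turns uniform bits into its samples, to within $o(1)$.

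THEOREM 5.1. A hard shallow model sequence exists if and only if there is a one-way function in $\mathrm{NC}^1$. If any hard model sequence exists, then one-way functions exist.

PROOF: Suppose there is a one-way function in $\mathrm{NC}^1$. Take $h_k$ from (F2) and put

$$F_k(\kappa,z_1,\dots,z_k)=\big(\kappa,h_k(\kappa,z_1),\dots,h_k(\kappa,z_k)\big).$$

Apply Theorem 4.4 with $\epsilon=1/k$. The resulting sequence is shallow by (c).

Let $B$ be the set of pairs of distinct strings with the same image under $F_k$. The probability that $x'=x$ is the size of the image divided by the size of the domain, which is at most $2^{-k}$. So $(x,x')\in B$ with probability at least $1-2^{-k}$.

On the other hand, $x^*$ is computed from $x$ in polynomial time. If $(x,x^*)\in B$, some coordinate gives a second preimage for $h_k$. Placing a challenge $z$ in a random coordinate and using (F2), we find that this has probability $k^{-\omega(1)}$. By (5.1), the error is at least $1-3/k-k^{-\omega(1)}$.

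Conversely, take a hard sequence. By (F4), a polynomial-time map $S_k$ turns uniform bits $\rho$ into a sample, to within $o(1)$. Put $g_k(\rho)=t(S_k(\rho))$. Suppose some $I$ achieved distance less than $1/4$ in (F3) for infinitely many $k$. The resampler $X\mapsto S_k(I(1^k,t(X)))$ would have error at most $1/4+o(1)$ for those $k$, contradicting hardness. So (F3) gives a one-way function. If the sequence is shallow, take $S_k$ in $\mathrm{NC}^1$. Then $g_k$ and the resulting one-way function are in $\mathrm{NC}^1$. □

REMARK: Membership in $B$ can be checked in polynomial time. So an efficient test, given the data, tells the output of the resampler from a true twin.

The same argument gives conclusions about every instance of a problem.

THEOREM 5.2. Suppose that, for some constant $\eta>0$, a polynomial-time resampler has error at most $1-\eta$ for all $\theta$ and $N$. Then integers can be factored in randomized polynomial time.

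PROOF: It suffices to split an odd integer $q$ which is not a prime power. We use the reduction of Rabin (1979). Let $F(z_1,\dots,z_k)=(z_i^2\bmod q)_{i\le k}$, where each $z_i$ has $3\lceil\log_2q\rceil$ bits.

The square of a unit modulo $q$ has at least four square roots. So for the pair $(x,x')$, independently in each coordinate, one of $\gcd(z_i,q)$ and $\gcd(z_i-z_i',q)$ is a proper factor with probability at least $1/3$. By (5.1), the pair $(x,x^*)$ yields a factor with probability at least $\eta-3\epsilon-(2/3)^k$. Choose constants $k$ and $\epsilon$ making this positive, and repeat. □

**B. Exact tests.** One might hope to find $p$-values without resampling. The simplest second order statistic is

$$S(X)=\#\{r:\pi_r(i)=j,\ \pi_r(i')=j'\}.$$

It is used to test (1.1) against the addition of one interaction term. Its exact $p$-value is $p(X)=H_{t(X)}\{S\ge S(X)\}$.

THEOREM 5.3. Suppose a randomized polynomial-time algorithm, given $\theta,i,j,i',j'$ and a sample $X$ from $P_\theta$, returns $p(X)$ to within $0.1$ with probability at least $0.95$, for all parameters, indices and sample sizes. Then graph isomorphism, and quadratic residuosity modulo a product of two primes, can be decided in randomized polynomial time.

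PROOF: Let $F_0,F_1$ be formula maps whose output laws on uniform input are at distance either at most $\eta$ or at least $1-\eta$. We show how to tell which, when $\eta$ is a small absolute constant.

Put $F(b,z)=F_b(z)$, with $b$ the first input bit. Use the construction in the proof of Theorem 4.4 with $J=1$. Let $S$ count the rankings which use both the return arc and the arc from the source that encodes $b=1$. On $G$ we have $S\le1$, and $S$ equals the hidden bit $b$ except with probability $O(\epsilon)$. The event $G_1=G\cap\{S=1\}$ has probability $1/(2e)+O(\epsilon)>0.18$. So the algorithm fails with probability less than $0.28$ given $G_1$.

On $G_1$ we have $p(X)=P(S=1\mid t)$. By the conditional form of Theorem 4.4(a), this differs from $P(b=1\mid F)$ by $O(\epsilon)$ in mean. Given $b=1$, the latter is within $O(\eta)$ in mean of $1/2$ in the first case, and of 1 in the second. Generate a sample in $G_1$ by rejection from $P'$, run the algorithm, and compare its answer with $3/4$. For small $\epsilon$ and $\eta$, the decision is correct with probability more than $2/3$.

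The required pairs are familiar from zero-knowledge proofs (Goldwasser, Micali and Rackoff 1989; Goldreich, Micali and Wigderson 1991). For two graphs, let $F_b$ be the adjacency matrix of graph $b$, relabeled by the ranks of long random keys. The two laws are nearly equal if the graphs are isomorphic, and have disjoint supports otherwise.

For a unit $a$ modulo $q$, let $F_b(z)=a^bz^2\bmod q$, with $z$ a long random integer. Trial division disposes of small prime factors, so we may assume that almost all $z$ are units. The laws are nearly equal if $a$ is a square, and nearly disjoint otherwise. □

## 6. The Mallows Model.

**A. Slow mixing from typical data.** Take $\theta_{ii}=1$ and $\theta_{ij}=\delta/n$ for $i\ne j$. Then $P_\theta(\pi)$ is proportional to $(\delta/n)^{|\pi|}$, where $|\pi|$ is the number of displaced items. This is the Mallows model with Hamming distance (see Diaconis 1988, Chapter 6). Below, "cycle" means a cycle of length at least two, and logarithms are natural.

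THEOREM 6.1. Fix $0<\delta\le10^{-4}$ and $0<\alpha<1$, and let $N=\lfloor n^{1+\alpha}\rfloor$. On each fiber take any Markov chain which preserves $H_t$ and replaces at most $n/\log^3n$ rankings in a step. Run it from the data for a fixed number $s\le\exp(n/\log^2n)$ of steps. As $n\to\infty$, this resampler has error $1-o(1)$.

Call two data sets *close* if their multisets of cycles have symmetric difference of size at most $\Delta=(N/n)^2$. Note that $\Delta\to\infty$ and $\Delta=o(N)$. Lemma 6.3 shows that the walk stays close to the data, and Lemma 6.4 shows that a twin is not close. Together they prove the theorem.

We need two elementary bounds. At most $n^j$ permutations displace $j$ items, so

$$\operatorname{per}\theta\le2,\qquad E\,2^{|\pi|}\le\sum_j(2\delta)^j\le2.\tag{6.1}$$

Deleting specified cycles from a permutation is injective and divides its weight by theirs. A union bound over the rankings in which they occur shows that, for any multiset $B$ of $a$ cycles of total length $k$,

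$$P(\text{the cycles of }X\text{ include }B)\le N^a(\delta/n)^k.\tag{6.2}$$

**B. The walk stays close.** Let $X_0=X,X_1,\dots$ be the walk. Every $X_s$ has the law of $X$. Form a multigraph with $t_{ij}$ distinguishable arcs from $i$ to $j$, for $i\ne j$. Assign these arcs to the rankings of $X_0$. At each step reassign only the arcs of the replaced rankings.

Let $\sigma_s$ send each arc to the next arc of its cycle in $X_s$. A *cluster* at time $s$ is an orbit of the group generated by $\sigma_0$ and $\sigma_s$. It is *trivial* if the two permutations agree on it. Let $Z_s(y)$ be the total size of the nontrivial clusters with sizes in $[y,n]$.

LEMMA 6.2. For every $s$ and $y\ge1$, $\ E\,2^{Z_s(y)}\le\exp(3\Delta\,10^{-y})$.

PROOF: Consider a nontrivial cluster of $k$ arcs. Let $a,b,v$ be the numbers of orbits of $\sigma_0$, $\sigma_s$ and $\sigma_s^{-1}\sigma_0$ on it. A simple directed cycle has no other decomposition into cycles, so $2\le a,b\le k/2$.

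The pair $(\sigma_0,\sigma_s^{-1})$ defines a connected bipartite map on an oriented surface, with $a+b$ vertices, $k$ edges and $v$ faces. Its genus $g$ satisfies

$$a+b+v-k=2-2g.$$

Up to isomorphism there are at most $2\cdot81^k(2k)^{2g}$ such pairs of size $k$ and genus $g$. Indeed, delete the edges dual to a spanning tree of the dual map. What remains has one face and $k_1\le k$ edges, and consists of a spanning tree and $2g$ further edges. A tour of the tree describes it by a word of length $2k_1$ in three letters and a pairing of $4g\le2k$ half-edges. The deleted edges are noncrossing chords of its face, described by a word of length $2k$ in three letters. Summing over $k_1$ gives the bound.

The *type* of a cluster is its isomorphism class together with the heads of its arcs. Arcs in one orbit of $\sigma_s^{-1}\sigma_0$ have the same head, so each class gives at most $n^v$ types. Give a type the weight $W=N^{(a+b)/2}(\delta/n)^k$. Since $N\le n^2$, we have $W\le\delta^k$ and

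$$n^vW=n^{2-2g}\,\delta^k\,(\sqrt N/n)^{a+b}\le\Delta\,n^{-2g}\delta^k.$$

So the types of size $k\le n$ have total weight at most

$$2\Delta(81\delta)^k\sum_{g\le k/2}4^g\le\Delta(500\delta)^k.$$

If a given multiset of types occurs, then both $X_0$ and $X_s$ contain specified cycles. Taking the geometric mean of the two bounds (6.2), this has probability at most the product of the weights. Therefore

$$E\,2^{Z_s(y)}\le\prod_{\text{types}}(1-2^kW)^{-1}\le\exp\Big(2\Delta\sum_{k\ge y}(1000\delta)^k\Big)\le\exp(3\Delta\,10^{-y}),$$

where the product is over types with $y\le k\le n$. □

LEMMA 6.3. For $s\le\exp(n/\log^2n)$, $X_s$ is close to $X_0$ with probability $1-o(1)$.

PROOF: Put $\Lambda=n/(2\log n)$. By (6.1), the chance that some $\lfloor n/\log^3n\rfloor$ rankings of a sample hold more than $\Lambda$ arcs is at most $(2N)^{n/\log^3n}2^{-\Lambda}$. By Lemma 6.2 and $\Delta\le n^2$,

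$$P\{Z_r(\log n)>n/2\}\le e^3\,2^{-n/2}.$$

With probability $1-o(1)$, neither event happens at any time $r\le s$. Assume this.

Let $d_r$ be the total size of all nontrivial clusters of size at least $\log n$ at time $r$. A step alters only the clusters which contain a reassigned arc. If such a cluster is not counted in $d_r$, then either it has fewer than $\log n$ arcs, or it is trivial and all its arcs are reassigned. Hence $d_{r+1}\le d_r+\Lambda\log n=d_r+n/2$.

We have $d_0=0$. At a first time with $d_r>n/2$ we would have $d_r\le n$, and so $Z_r(\log n)=d_r>n/2$. This was excluded. Thus every nontrivial cluster at time $s$ has size at most $n$.

By Lemma 6.2, their total size $Z_s(1)$ exceeds $\Delta$ with probability at most $e^{0.3\Delta}2^{-\Delta}=o(1)$. A cluster of $k$ arcs accounts for at most $a+b\le k$ cycles of the symmetric difference. □

**C. A twin is far away.**

LEMMA 6.4. A twin $X'$ is close to $X$ with probability $o(1)$.

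PROOF: Fix $\ell$ with $\alpha(\ell-1)>1$, and let $B(X)$ be the multiset of $\ell$-cycles of $X$. A ranking is an $\ell$-cycle with probability bounded below. With (6.1), this gives $cN\le|B(X)|\le N$ with probability $1-o(1)$, for some constant $c>0$. Fix a value $|B(X)|=M$ in this range.

Regard $X$ as ordered, and let $X^-$ be the result of deleting its $\ell$-cycles. As in (6.2), for $|B|=M$,

$$P\{X^-=y,\ B(X)=B\}\le\big(N(\delta/n)^\ell\big)^M\,P\{X=y\}.\tag{6.3}$$

The summary, and hence the law of the twin, is determined by $y$ and the matrix $u$ of arc counts of $B$. For a constant $C$, the number of possible $u$ is at most

$$\binom{n^2+\ell M}{\ell M}\le(Cn^2/N)^{\ell M}.$$

For each value of the twin, at most $(2n^\ell+1)^\Delta$ multisets $B$ are within $\Delta$ of $B(X')$. Sum (6.3) over these $B$, average over the twin, and then sum over $u$ and $y$. The probability that $|B(X)|=M$ and $X'$ is close to $X$ is at most

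$$(2n^\ell+1)^\Delta\,\big(C^\ell n^\ell N^{1-\ell}\big)^M.$$

Here $n^\ell N^{1-\ell}$ is of order $n^{1-\alpha(\ell-1)}$, a negative power of $n$. Since $M\ge cN$ and $\Delta=o(N)$, the bound is $n^{-\Omega(N)}$. Summing over $M$ completes the proof. □

FINAL REMARK: These results concern the exact conditional distribution as $n$ grows. They do not affect the validity of tests such as those of Besag and Clifford (1989), which keep their level whether or not the walk mixes. They leave open the cost of resampling typical data when the entries of $\theta$ lie within a constant factor of one another, and when $N$ is fixed.

## References

1. Ajtai, M. (1996). Generating hard instances of lattice problems. *Proc. 28th ACM STOC*, 99–108.
2. Applebaum, B., Ishai, Y. and Kushilevitz, E. (2006). Cryptography in $\mathrm{NC}^0$. *SIAM J. Comput.* **36**, 845–888.
3. Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. *J. Comput. System Sci.* **38**, 150–164.
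4. Beame, P., Cook, S. and Hoover, H. (1986). Log depth circuits for division and related problems. *SIAM J. Comput.* **15**, 994–1003.
5. Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* **76**, 633–642.
6. Bitansky, N., Erabelli, S., Garg, R. and Ishai, Y. (2025). Shuffling is universal: statistical additive randomized encodings for all functions. Cryptology ePrint Archive.
7. De Loera, J. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17**, 806–821.
8. Diaconis, P. (1988). *Group Representations in Probability and Statistics*. IMS, Hayward, CA.
9. Diaconis, P. and Eriksson, N. (2006). Markov bases for noncommutative Fourier analysis of ranked data. *J. Symbolic Comput.* **41**, 182–195.
10. Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26**, 363–397.
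11. Goldreich, O., Micali, S. and Wigderson, A. (1991). Proofs that yield nothing but their validity. *J. ACM* **38**, 691–729.
12. Goldwasser, S., Micali, S. and Rackoff, C. (1989). The knowledge complexity of interactive proof systems. *SIAM J. Comput.* **18**, 186–208.
13. Halevi, S., Ishai, Y., Kushilevitz, E. and Rabin, T. (2023). Additive randomized encodings and their applications. *Proc. CRYPTO 2023*.
14. Hong, L. and Miklós, I. (2021). A Markov chain on the solution space of edge-colorings of bipartite graphs. arXiv:2103.11990.
15. Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. *Proc. 30th IEEE FOCS*, 230–235.
16. Irving, R. and Jerrum, M. (1994). Three-dimensional statistical data security problems. *SIAM J. Comput.* **23**, 170–184.
17. Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* **51**, 671–697.
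18. Kilian, J. (1988). Founding cryptography on oblivious transfer. *Proc. 20th ACM STOC*, 20–31.
19. Mao, X., Mazor, N. and Zhang, J. (2023). Non-adaptive universal one-way hash functions from arbitrary one-way functions. *Proc. EUROCRYPT 2023*.
20. Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.* **9**, 2370–2390.
21. Rabin, M. (1979). Digitalized signatures and public-key functions as intractable as factorization. Technical Report MIT/LCS/TR-212.
22. Vepakomma, P. (2026). Combinatorial privacy: private multi-party bitstream grand sum by hiding in Birkhoff polytopes. arXiv:2603.22808.
23. Yamaguchi, T., Ogawa, M. and Takemura, A. (2014). Markov degree of the Birkhoff model. *J. Algebraic Combin.* **40**, 293–311.
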